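\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath}
\newcommand{\E}{{\rm E}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Estimable offspring parameters in critical branching processes with non-homogeneous immigration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\small\bf Abstract}\end{center}

\noindent We consider a critical branching process with offspring variance $b^2>0$ and a finite offspring moment of order $2+\delta$. The immigration sequence is independent of reproduction and otherwise arbitrary. We prove that the expected time spent below level $z$, before the population falls to $b^2/2$ or less, is $O(z\log z)$ uniformly in the immigration, and that this order is sharp. A statistical dichotomy follows. On trajectories that neither die out nor tend to infinity, the whole offspring law can be estimated consistently with no knowledge of the immigration. On trajectories that tend to infinity, offspring laws with finite fourth moments, the same support and the same first three moments cannot be separated, even if the immigrants are counted. With the immigrants counted, the third moment can be estimated there if the reciprocal population sizes have an infinite sum; otherwise only the variance can.

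\medskip\noindent{\it Key Words:} branching processes, immigration, consistent estimation, equivalence of measures, occupation times, random covering.

\medskip\noindent{\it MSC:} Primary 60J80; Secondary 62M05, 60G30.

\section{Introduction}

In models of renewing tissues, the cells that can be counted are fed by stem cells that cannot, at a rate that changes with time (Yakovlev and Yanev, 2006; Hyrien and Yanev, 2010). The data are one sequence of counts, and the object of interest is the law of reproduction. Rahimov and Yanev (2012) estimated the offspring variance of a critical population by conditional least squares, for immigration with known and regularly varying moments. We ask whether the variance is all that a trajectory can reveal, and how the answer depends on the immigration.

The population sizes are given by
\begin{equation}\label{model}
Z_n=\sum_{i=1}^{Z_{n-1}}X_{n,i}+\xi_n,\qquad n\ge1,
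\end{equation}
where $Z_0$ is a fixed non-negative integer. The $X_{n,i}$ are independent copies of a non-negative integer variable $X$ with law $p$ and generating function $f$. Throughout,
\begin{equation}\label{crit}
\E X=1,\qquad b^2:={\rm Var}\,X>0,\qquad \E X^{2+\delta}<\infty\ \mbox{ for some }\delta\in(0,1).
\end{equation}
We write $\kappa:=\E(X-1)^3$ when this is finite. The sequence $\xi=\{\xi_n\}_{n\ge1}$ of non-negative integer variables is independent of $\{X_{n,i}\}$. Unless stated otherwise, we assume nothing else about it: no moments, no regularity in $n$, and no independence between generations. The indicator of an event $A$ is $\chi(A)$.

For supercritical processes, Lockhart (1982) showed that, under mild conditions, only the offspring mean and variance have consistent estimators. Wei and Winnicki (1990) added homogeneous immigration, and Braunsteins et al. (2025) treated supercritical controlled processes. Winnicki (1991, Theorem 4.5) proved a non-existence theorem for the critical process with homogeneous immigration. It is the closest predecessor of Theorem 2(ii) below, and we claim no novelty for that special case. The homogeneous process is, under moment conditions, recurrent exactly when its immigration mean is at most $b^2/2$ (Wei and Winnicki, 1989); see Lu (2026) for recent inference in this model. For limit theorems with non-homogeneous immigration we refer to Rahimov (1995) and Barczy and Bezd\'any (2026).

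Heuristically, a generation of size $z$ carries information of order $z^{2-m}$ about the $m$th offspring cumulant. One might therefore try to tune the immigration so that $Z_n$ grows slowly enough to reveal four moments but not five, or five but not six. Our first theorem shows that a critical population cannot be made to grow that slowly. Let
\[
T:=\inf\{n\ge1:Z_n\le b^2/2\}.
\]

\head{Theorem 1} Assume Eq.~(\ref{crit}). There is a constant $C$, depending only on $p$, such that for every $Z_0$, every immigration sequence and every integer $z\ge2$,
\begin{equation}\label{occ}
\E\sum_{0\le n<T}\chi(Z_n\le z)\le Cz\log z.
\end{equation}
For all large $z$, the supremum of the left side over $Z_0$ and the immigration is at least $cz\log z$, where $c>0$ depends only on $p$.

\head{Corollary 1} Assume Eq.~(\ref{crit}), and let $g:\{0,1,\ldots\}\to[0,\infty)$ satisfy
\begin{equation}\label{gcond}
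\sum_{i\ge1}i\,2^i\max_{2^i\le z<2^{i+1}}g(z)<\infty.
\end{equation}
Then, almost surely, either $\liminf Z_n\le b^2/2$, or $Z_n\to\infty$ and $\sum_ng(Z_n)<\infty$.

\medskip
Thus $Z_n\to\infty$ forces $\sum_n(1+Z_n)^{-1-\varepsilon}<\infty$ for every $\varepsilon>0$. The level is best possible, because $Z_0=0$ and $\xi_n\equiv\lfloor b^2/2\rfloor$ give $\liminf Z_n=\lfloor b^2/2\rfloor$. Independence of immigration and reproduction is needed: topping the population up to a fixed level $\ell>b^2/2$ gives $\liminf Z_n=\ell$.

We turn to estimation. The event $\{Z_n>0$ infinitely often$\}$ is the disjoint union of
\begin{align*}
\Omega_\infty&:=\{\liminf Z_n<\infty,\ Z_n>0\mbox{ infinitely often}\},\\
\Omega_3&:=\Big\{Z_n\to\infty,\ \sum_n(1+Z_n)^{-1}=\infty\Big\},\qquad
\Omega_2:=\Big\{\sum_n(1+Z_n)^{-1}<\infty\Big\}.
\end{align*}
Call $k$ a downcrossing of $j\ge1$ if $Z_{k-1}\ge j>Z_k$. Put $N_j:=2^{j^2}$, let $\sigma_j\le\infty$ be the $N_j$th downcrossing of $j$, and define for $0<s<1$
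\begin{equation}\label{fhat}
W_j(s):=\frac1{N_j}\sum_{1\le k\le\sigma_j}s^{Z_k}\chi(Z_{k-1}\ge j),\qquad
\widehat f_n(s):=W_{j(n)}(s)^{1/j(n)},
\end{equation}
where $j(n):=\max\{j:\sigma_j\le n\}$. This estimator uses only $Z_0,\ldots,Z_n$.

If the $\xi_k$ are independent with known characteristic functions $\phi_k$, put, for $Z_{k-1}\ge1$,
\[
\gamma_k:=\phi_k\big(Z_{k-1}^{-1/2}\big),\qquad
U_k:=\overline{\gamma}_k\exp\big({\rm i}(Z_k-Z_{k-1})Z_{k-1}^{-1/2}\big).
\]
With all sums taken over $k\le n$ such that $Z_{k-1}\ge1$, let
\begin{equation}\label{bhat}
R_n:=\frac{\sum{\rm Re}\,U_k}{\sum|\gamma_k|^2},\qquad
\widehat{b^2_n}:=-2\log R_n,\qquad
\widehat\kappa_n:=-\frac6{R_n}\,\frac{\sum Z_{k-1}^{-1/2}\,{\rm Im}\,U_k}{\sum Z_{k-1}^{-1}|\gamma_k|^2}.
\end{equation}
An estimator is set to zero whenever its formula is undefined.

\head{Theorem 2} Assume Eq.~(\ref{crit}).

(i) For every immigration sequence, almost surely on $\Omega_\infty$, $\widehat f_n(s)\to f(s)$ for all $s\in(0,1)$. Consequently there is an estimator of $p$, using no information on the immigration, that converges to $p$ in total variation almost surely on $\Omega_\infty$.

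(ii) Let $m\in\{2,3\}$. Let $p$ and $\widetilde p$ have finite fourth moments, the same support, and the same first $m$ moments. For any common $Z_0$ and any common law of $\xi$, the laws of $\{Z_n,\xi_n\}_{n\ge1}$ under $p$ and $\widetilde p$, restricted to $\Omega_m$, are mutually absolutely continuous.

(iii) Let $\E X^4<\infty$ and let the $\xi_k$ be independent. Almost surely on $\Omega_3$, $\widehat{b_n^2}\to b^2$ and $\widehat\kappa_n\to\kappa$. Almost surely on $\Omega_2\cap\{\sum_k|\gamma_k|^2=\infty\}$, $\widehat{b_n^2}\to b^2$. If the $\xi_k$ are observed, these statements hold for every immigration sequence with $\gamma_k:=\exp({\rm i}\xi_kZ_{k-1}^{-1/2})$, and then the extra condition on $\Omega_2$ is automatic.

\head{Corollary 2} Let $m$, $p$, $\widetilde p$ be as in Theorem 2(ii), with $P(\Omega_m)>0$. Suppose a real parameter $\vartheta$ has an estimator based on $\{Z_k,\xi_k\}_{k\le n}$ that converges to it in probability on $\Omega_m$ under both laws. Then $\vartheta(p)=\vartheta(\widetilde p)$.

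\medskip
So, among critical laws with a given support and finite fourth moments, a surviving trajectory with observed immigration determines two moments, three moments, or the whole law. No choice of immigration produces an intermediate case.

\head{Example 1 (Poisson immigration)} Let the $\xi_n$ be independent Poisson variables with regularly varying means $\alpha_n=n^\alpha L(n)\to\infty$. If $\sum_n(n\alpha_n)^{-1}<\infty$, in particular if $\alpha>0$, then $P(\Omega_2)=1$. Otherwise $P(\Omega_3)=1$. In both cases $\sum_k|\gamma_k|^2=\infty$ almost surely. Hence, within the class of laws just described and with known $\alpha_n$, the population sizes determine exactly $b^2$ in the first case and exactly $(b^2,\kappa)$ in the second.

\head{Example 2 (Heavy tails)} Take $\alpha_n=\log(n+1)$ in Example 1, so that $P(\Omega_3)=1$. For each $a\in(3,4)$ there are two critical laws with full support, the same first three moments, and finite moments of all orders below $a$, for which the laws of $\{Z_n,\xi_n\}$ are mutually singular. The order four in Theorem 2(ii) therefore cannot be lowered.

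\medskip
The main work is the proof of Theorem 1. The lifetimes of the immigrant families form a random covering of the time axis, as in Foucart and Uribe Bravo (2014). We look for uncovered times by the second moment method of covering theory (Shepp, 1972; Kahane, 1985; for general measures, Anttila and Myllyoja, 2026). The difficulty is to choose the weights when nothing is known about $\xi$. We take them from the increments of a running maximum, in the manner of Riesz's rising sun lemma, and the second moment then telescopes. The examples are verified at the end of Section 4.

\section{Preliminaries}

Put $\mu:=b^2/2$, and let $S_z$ be a sum of $z$ independent copies of $X$. The letters $c,C$ denote positive constants that may change from line to line. Unless indicated, they depend only on the offspring laws. Let $q_0:=0$, $q_k:=f(q_{k-1})$ and $w_k:=-\log q_k$ for $k\ge1$.

\head{Lemma 1} Both $\mu k(1-q_k)$ and $\mu kw_k$ equal $1+O(k^{-\delta})$.

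\head{Proof.} Since $1-s^j\le j^\delta(1-s)^\delta$, we have $f''(s)=b^2+O((1-s)^\delta)$. Hence
\[
\frac1{1-f(s)}-\frac1{1-s}=\mu+O((1-s)^\delta),\qquad s\uparrow1.
\]
Summing along $q_k\uparrow1$ gives first $(1-q_k)^{-1}\sim\mu k$ and then $(1-q_k)^{-1}=\mu k+O(k^{1-\delta})$.\done

We fix an integer $r_0\ge3$, depending only on $p$, large enough for the finitely many requirements made below.

\head{Lemma 2} Let $r\ge r_0$ be an integer, $\rho:=1+3/\log r$, $K\ge1$, $Z_0\le Kr$, and let $\xi$ be deterministic. Let $\nu_1,\ldots,\nu_{2r}\ge0$ with $\nu_s=0$ for $s\le r$. Suppose that, whenever $\nu_t>0$,
\begin{equation}\label{ladder}
\sum_{s=a+1}^t\frac{\nu_s+\xi_s/\mu-\rho}{3r-s}\le0\qquad\mbox{for all }0\le a<t.
\end{equation}
Then $P(T\le2r)\ge c_K\,r^{-1}\sum_t\nu_t$, where $c_K>0$ depends only on $p$ and $K$.

\head{Proof.} Let $B_t:=\{Z_t=\xi_t\}$. If $\nu_t>0$, then Eq.~(\ref{ladder}) with $a=t-1$ gives $\xi_t\le\mu\rho<\lfloor\mu\rfloor+1$, so $B_t\subset\{T\le2r\}$. With $\xi_0:=Z_0$, independence of the families gives, for $1\le s\le t$,
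\[
P(B_t)=\prod_{j=0}^{t-1}q_{t-j}^{\xi_j},\qquad P(B_t\mid B_s)=\prod_{j=s}^{t-1}q_{t-j}^{\xi_j}.
\]
Therefore
\begin{equation}\label{kernel}
\Gamma(s,t):=\frac{P(B_s\cap B_t)}{P(B_s)P(B_t)}=\exp\Big(Z_0w_t+\sum_{j=1}^{s-1}\xi_jw_{t-j}\Big).
\end{equation}

By Lemma 1 we can choose $c_1>0$ so that $v_k:=(k+1)^{-1}+c_1(k+1)^{-1-\delta}$ satisfies $v_k\ge\mu w_k$ for $k\ge1$. Let $r<s\le t\le2r$ and $\nu_s>0$. The sequence $(3r-j)v_{t-j}$, $1\le j\le s$, is positive and non-decreasing. It is thus a non-negative combination of the indicators $\chi(j>a)$, $0\le a<s$. Eq.~(\ref{ladder}) at time $s$ yields
\[
\sum_{j=1}^s(\nu_j+\xi_j/\mu)v_{t-j}\le\rho\sum_{j=1}^sv_{t-j}\le\rho\log\frac{2r}{t-s+1}+C\le\log\frac r{t-s+1}+C.
\]
Fix $t$ and write $a_j:=\nu_j/(t-j+1)\le\nu_jv_{t-j}$. Since $Z_0w_t\le CK$, Eq.~(\ref{kernel}) gives
\[
\nu_s\Gamma(s,t)\le C_K\,r\,a_se^{-(a_1+\cdots+a_s)}\le C_K\,r\big(e^{-(a_1+\cdots+a_{s-1})}-e^{-(a_1+\cdots+a_s)}\big).
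\]
Hence $\sum_{s\le t}\nu_s\Gamma(s,t)\le C_Kr$. The variable $Y:=\sum_t\nu_t\chi(B_t)/P(B_t)$ thus has $\E Y=\sum_t\nu_t$ and $\E Y^2\le2C_Kr\sum_t\nu_t$. The lemma follows from $(\E Y)^2\le P(Y>0)\,\E Y^2$.\done

Define
\[
G_t(k):=\E\big(q_k^{Z_t}\chi(T>t)\big),\qquad t\ge0,\ k\ge1.
\]

\head{Proposition 1} If $\xi$ is deterministic, $z\ge r_0$ and $Z_0\le z$, then $\sum_{t\ge0}G_t(z)\le Cz\log z$.

\head{Proof.} Since $f(q_k)=q_{k+1}$ and $\{T>t\}\subset\{T>t-1\}$,
\begin{equation}\label{step}
G_t(k)\le G_{t-1}(k+1)\,e^{-\xi_tw_k}.
\end{equation}
Fix an integer $u\ge z$. For $z\le k\le u$ put
\[
H(k):=G_{u-k}(k),\qquad\psi(k):=k\log^2k,\qquad M(k):=\max_{k\le l\le u}\frac{H(l)}{\psi(l)}.
\]
By Eq.~(\ref{step}), $H$ is non-decreasing. Also $H(u)=q_u^{Z_0}\ge q_u^u\ge c$, so $M$ is positive and non-increasing. We claim that for integers $r\ge z$ with $3r\le u$,
\begin{equation}\label{key}
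M(r)-M(2r)\le\frac C{\psi(r)}\,P(u-3r<T\le u-r).
\end{equation}
We may assume $M(r)>M(2r)$. The maximum defining $M(r)$ is then attained in $[r,2r)$, and so
\begin{equation}\label{growth}
M(r)\le\frac{H(3r)}{\psi(r)},\qquad H(k)\le M(r)\psi(k)\le\Big(\frac kr\Big)^3H(3r)\quad(r\le k\le u).
\end{equation}

{\it Step 1.} We show that for a constant $K$ depending only on $p$,
\begin{equation}\label{tight}
P(Z_{u-3r}\le Kr,\ T>u-3r)\ge H(3r)/2.
\end{equation}
Let $\Theta(k):=G_{u-k}(2k)$. By Lemma 1, $2w_{5k}\ge w_{4k}+w_{8k}$ for $k\ge r_0$. If also $4k\le u$, then Eq.~(\ref{step}) and the Cauchy--Schwarz inequality give
\[
\Theta(k)\le G_{u-4k}(5k)\le\big(H(4k)\,\Theta(4k)\big)^{1/2}.
\]
Put $k_j:=3r4^j$, let $n$ be the last index with $k_n\le u$, and set $\theta_j:=\Theta(k_j)/(64^jH(3r))$. By Eq.~(\ref{growth}), $\theta_j\le C\theta_{j+1}^{1/2}$ for $j<n$. Moreover $\theta_n\le C$, because $\Theta\le1$ and $H(3r)\ge(r/u)^3H(u)\ge c\,64^{-n}$. Backward induction bounds $\theta_0$ by a constant independent of $n$. Hence
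\[
\E\big(q_{3r}^{Z_{u-3r}}\chi(Z_{u-3r}>Kr,\ T>u-3r)\big)\le e^{-Kr(w_{3r}-w_{6r})}\Theta(3r)\le Ce^{-cK}H(3r).
\]
For $K$ large this is at most $H(3r)/2$, which proves Eq.~(\ref{tight}).

{\it Step 2.} Let $\lambda_k:=\log(M(k)/M(k+1))\ge0$ for $r\le k<3r$. If $\lambda_k>0$, then $M(k)=H(k)/\psi(k)$. For such $k$ and $k<l\le3r$, Eq.~(\ref{step}) gives
\[
\sum_{i=k}^{l-1}\lambda_i=\log\frac{M(k)}{M(l)}\le\log\frac{H(k)\psi(l)}{H(l)\psi(k)}\le\sum_{i=k}^{l-1}\Big(\frac{1+2/\log r}{i}-\xi_{u-i}w_i\Big).
\]
Here $w_i\ge(1-Cr^{-\delta})/(\mu i)$, and $(1+2/\log r)/(1-Cr^{-\delta})\le\rho=1+3/\log r$ for $r\ge r_0$. Consequently
\[
\sum_{i=k}^{l-1}\frac{i\lambda_i+\xi_{u-i}/\mu-\rho}{i}\le0.
\]
Substitute $s=3r-i$. Put $\nu_s:=(3r-s)\lambda_{3r-s}$ for $r<s\le2r$ and $\nu_s:=0$ for $s\le r$; this only discards non-negative terms. Then Eq.~(\ref{ladder}) holds for the process restarted at time $u-3r$. Furthermore,
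\[
\frac1r\sum_s\nu_s\ge\log\frac{M(r)}{M(2r)}\ge\frac{M(r)-M(2r)}{M(r)}.
\]
The Markov property, Eq.~(\ref{tight}), Lemma 2 and Eq.~(\ref{growth}) now give
\[
P(u-3r<T\le u-r)\ge cH(3r)\frac{M(r)-M(2r)}{M(r)}\ge c\,\psi(r)\big(M(r)-M(2r)\big),
\]
which is Eq.~(\ref{key}).

{\it Step 3.} Put $z_i:=2^iz$ and let $n$ now be the least index with $3z_n>u$. Then $z_n\le u$ and $M(z_n)\le1/\psi(z_n)$. Adding Eq.~(\ref{key}) for $r=z_0,\ldots,z_{n-1}$, we obtain
\[
\frac{G_{u-z}(z)}{\psi(z)}\le M(z)\le\sum_{i\ge0}\frac{CP(u-3z_i<T\le u-z_i)+\chi(u<3z_i)}{\psi(z_i)}.
\]
Sum over $u\ge z$. Any value of $T$ satisfies $u-3z_i<T\le u-z_i$ for at most $2z_i$ values of $u$. Hence
\[
\sum_{t\ge0}G_t(z)\le C\psi(z)\sum_{i\ge0}\frac1{\log^2(2^iz)}\le Cz\log z.
\]
\done

The next proposition compares two offspring laws over one generation. Its proof is the classical tilted Edgeworth expansion, with a truncation suited to four moments.

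\head{Proposition 2} Let $p$ and $\widetilde p$ satisfy Eq.~(\ref{crit}) and have finite fourth moments, the same variance and the same support. Let $\kappa,\widetilde\kappa$ be their third central moments. There is a function $g$ satisfying Eq.~(\ref{gcond}) such that, for all $z\ge0$,
\[
h(z):=\sum_y\Big(\sqrt{p^{*z}(y)}-\sqrt{\widetilde p^{*z}(y)}\Big)^2\le\frac{C(\kappa-\widetilde\kappa)^2}{1+z}+g(z).
\]

\head{Proof.} It suffices to consider large $z$. Let $d$ be the greatest common divisor of the support, which contains $0$. Put
\[
L_z:=z^{1/2}(\log z)^{1/4},\qquad\Lambda(\zeta):=\E\big(e^{\zeta(X-1)}\chi(X\le L_z)\big),\qquad\theta^*:=\frac2b\Big(\frac{\log z}z\Big)^{1/2}.
\]
Let $Q(y)$ be the probability that $S_z=y$ and no summand exceeds $L_z$, so that $\Lambda(\zeta)^z=\sum_yQ(y)e^{\zeta(y-z)}$.

Let $\zeta=\theta+{\rm i}t$ with $|\theta|\le\theta^*$ and $|t|\le z^{-1/2}\log z$. The remainder after the cubic term in Taylor's formula for $\Lambda$ is $O(|\zeta|^4e^{\theta^*L_z})$. Removing the truncation from the term of order $k\le3$ costs $O(|\zeta|^kL_z^{k-4})$. All these errors are at most $z^{-2+o(1)}$. Hence, uniformly,
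\begin{equation}\label{mgf}
\Lambda(\zeta)^z=e^{zb^2\zeta^2/2}\big(1+z\kappa\zeta^3/6+O(z^{-3/4})\big).
\end{equation}
Choose a finite subset $A$ of the support that contains $0$ and has greatest common divisor $d$. Its points have probabilities bounded below under the truncated law tilted by $\theta$. So, for $|t|\le\pi/d$,
\begin{equation}\label{aper}
1-\Big|\frac{\Lambda(\theta+{\rm i}t)}{\Lambda(\theta)}\Big|^2\ge c\sum_{k\in A}(1-\cos kt)\ge ct^2.
\end{equation}

Let $y=z+xb\sqrt z\in d\mathbb Z$ with $|x|\le2\sqrt{\log z}$. Take $\theta=x/(b\sqrt z)$ in
\[
Q(y)=\frac d{2\pi}\int_{-\pi/d}^{\pi/d}\Lambda(\theta+{\rm i}t)^ze^{-(\theta+{\rm i}t)(y-z)}\,dt.
\]
By Eq.~(\ref{mgf}) and (\ref{aper}), the range $|t|>z^{-1/2}\log z$ contributes $O(e^{-x^2/2-c\log^2z})$. On the remaining range use Eq.~(\ref{mgf}) and the identity $zb^2\zeta^2/2-\zeta(y-z)=-x^2/2-zb^2t^2/2$. Gaussian integration gives
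\begin{equation}\label{edge}
Q(y)=\frac{d\,e^{-x^2/2}}{b\sqrt{2\pi z}}\Big(1+\frac{\kappa(x^3-3x)}{6b^3\sqrt z}+O(z^{-3/4})\Big).
\end{equation}
The $Q$-mass of $\{|x|>2\sqrt{\log z}\}$ is at most $z^{-4}(\Lambda(\theta^*)^z+\Lambda(-\theta^*)^z)\le Cz^{-2}$.

The same statements hold for $\widetilde p$ and the corresponding $\widetilde Q$ and $\widetilde X$. From Eq.~(\ref{edge}) and the tail bound,
\[
\sum_y\Big(\sqrt{Q(y)}-\sqrt{\widetilde Q(y)}\Big)^2\le C(\kappa-\widetilde\kappa)^2z^{-1}+Cz^{-3/2}.
\]
Since $Q\le p^{*z}$, we also have $\sum_y(\sqrt{p^{*z}(y)}-\sqrt{Q(y)})^2\le zP(X>L_z)$. By the triangle inequality, the bound on $h$ holds for large $z$ with
\[
g(z):=C\big(z^{-3/2}+zP(X>L_z)+zP(\widetilde X>L_z)\big).
\]
Eq.~(\ref{gcond}) follows from $\sum_ii4^iP(X^4>i4^i\log2)\le C\,\E X^4$ and its analogue for $\widetilde X$.\done

We shall use two known results. Part (a) is due to Kabanov et al. (1977); see Shiryaev (1996, Chapter VII, \S6). Part (b) is due to Robbins and Siegmund (1971).

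\head{Lemma 3} Let $\{{\cal F}_n\}_{n\ge0}$ be a filtration.

(a) Let $P$ and $\widetilde P$ be equivalent on each ${\cal F}_n$, with $\ell_n$ the density of $\widetilde P$ with respect to $P$. Put $h_n:=\E((1-\sqrt{\ell_n/\ell_{n-1}})^2\mid{\cal F}_{n-1})$. Then the restrictions of $P$ and $\widetilde P$ to $\{\sum h_n<\infty\}$ are equivalent on $\sigma(\bigcup{\cal F}_n)$.

(b) If $V_n,a_n,c_n\ge0$ are adapted and $\E(V_{n+1}\mid{\cal F}_n)\le V_n+a_n-c_n$, then $\sum c_n<\infty$ almost surely on $\{\sum a_n<\infty\}$.

\section{Proof of Theorem 1}

By conditioning, we may take $\xi$ deterministic in the upper bound. Restarted at a stopping time, the process is then again of the form (\ref{model}), with a shifted immigration sequence. Restarting at the first visit to $[0,z]$, we may assume $Z_0\le z$. By monotonicity in $z$ we may assume $z\ge r_0$. Since $\chi(Z_n\le z)\le q_z^{-z}q_z^{Z_n}\le Cq_z^{Z_n}$, Proposition 1 proves Eq.~(\ref{occ}).

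For the lower bound, let the $\xi_n$ be independent Poisson variables with mean $\mu$, and indicate $Z_0$ by a subscript. By Lemma 1, uniformly in $y\ge0$, $k\ge1$ and $n\ge0$,
\begin{equation}\label{pois}
\E_yq_k^{Z_n}=q_{k+n}^y\exp\Big(-\mu\sum_{j=k}^{k+n-1}(1-q_j)\Big)\asymp q_{k+n}^y\,\frac k{k+n}.
\end{equation}
Let $0<\varepsilon<1$, let $x$ be large depending on $\varepsilon$, and put $N:=\lfloor x^{1+\varepsilon}\rfloor$. The strong Markov property at $T$ and Eq.~(\ref{pois}) with $k=1$ give
\[
cP_x(T\le N)\log x\le\sum_{n\le2N}\E_xq_1^{Z_n}\le C\sum_{n\le2N}\frac{e^{-cx/(n+1)}}{n+1}\le C\varepsilon\log x.
\]
Thus $P_x(T\le N)\le C\varepsilon$. Using Eq.~(\ref{pois}) with $k=x$,
\[
\E_x\sum_{n<T}q_x^{Z_n}\ge\sum_{n\le N}\E_xq_x^{Z_n}-P_x(T\le N)\sup_y\sum_{n\le N}\E_yq_x^{Z_n}\ge(c\varepsilon-C\varepsilon^2)\,x\log x.
\]
Fix $\varepsilon$ so that the last coefficient is positive. By Eq.~(\ref{occ}), the terms with $Z_n>Kx$ contribute at most $Cx\log x\sum_{j\ge K}(j+1)^2e^{-cj}$. For a large fixed integer $K$ it follows that $\E_x\sum_{n<T}\chi(Z_n\le Kx)\ge cx\log x$. Take $x=\lfloor z/K\rfloor$.\done

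\head{Proof of Corollary 1.} Adding $(1+z)^{-2}$ to $g$, we may assume $g>0$. Let $T_k:=\inf\{n>k:Z_n\le\mu\}$. Condition on $\xi$ and apply Eq.~(\ref{occ}) from time $k$ to each dyadic range of values. Eq.~(\ref{gcond}) gives $\E\sum_{k\le n<T_k}g(Z_n)<\infty$. If $\liminf Z_n>\mu$, then some $T_k$ is infinite. So $\sum_ng(Z_n)<\infty$ almost surely on this event, and $g>0$ forces $Z_n\to\infty$.

To see that the level is attained, let $Z_0=0$ and $\xi_n\equiv\ell:=\lfloor\mu\rfloor$. The chain is homogeneous, $Z_1=\ell$, and $Z_n\ge\ell$ for $n\ge1$. The probabilities $P(Z_n=\ell)=\prod_{k=1}^{n-1}q_k^\ell\ge cn^{-\ell/\mu}$ are not summable, so $\ell$ is recurrent.\done

\section{Proof of Theorem 2}

\head{Part (i).} Condition on $\xi$, and let $\E_k$ denote expectation given $Z_0,\ldots,Z_k$. Whenever $Z_n\ge1$, the conditional probability that $Z_{n+j}\ge j$ is bounded below by a positive number depending only on $p$ and $j$, because $P(X\ge2)>0$. By L\'evy's zero-one law, $\limsup Z_n=\infty$ almost surely on $\Omega_\infty$. By Corollary 1, $\liminf Z_n\le\mu$ there. So on $\Omega_\infty$, almost surely, $\sigma_j<\infty$ for all $j>\mu$, and $j(n)\to\infty$.

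Fix $s\in(0,1)$ and let $j>\mu+1$. Before $\sigma_j$ the process makes at most $N_j$ sojourns in $[j,\infty)$. Each begins at a stopping time and stays above $\mu$. Theorem 1 gives
\begin{equation}\label{visits}
\E\sum_{1\le k\le\sigma_j}\chi(Z_{k-1}=y)\le CN_jy^2,\qquad y\ge j.
\end{equation}
The event $\{k\le\sigma_j\}$ is known at time $k-1$, and $\E_{k-1}s^{Z_k}=f(s)^{Z_{k-1}}s^{\xi_k}$. Hence
\[
\E W_j(s)\le C\sum_{y\ge j}y^2f(s)^y\le C_sj^2f(s)^j.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{upper}
W_j(s)\le j^4f(s)^j\qquad\mbox{for all large }j.
\end{equation}

For the opposite bound, call $k$ regular if $j\le Z_{k-1}\le j+j^{3/4}$ and $\xi_k\le j^{3/4}$. This too is known at time $k-1$. Suppose $Z_{k-1}=y\ge j$ and $k$ is not regular. A downcrossing of $j$ at $k$ requires the number of offspring to be less than
\[
y-\max(y-j,\,j^{3/4})\le y-y^{3/4}/2.
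\]
Since $\E e^{-\lambda X}\le\exp(-\lambda+\lambda^2\E X^2/2)$ for $\lambda\ge0$, this has probability at most $e^{-c\sqrt y}$. By Eq.~(\ref{visits}), the expected number of non-regular downcrossings up to $\sigma_j$ is at most $CN_j\sum_{y\ge j}y^2e^{-c\sqrt y}$. Markov's inequality and the Borel--Cantelli lemma show that their number is less than $N_j/2$ for all large $j$. On $\Omega_\infty$ there are then at least $N_j/2$ regular times up to $\sigma_j$.

At a regular time,
\[
\E_{k-1}s^{Z_k}\ge\pi_j:=f(s)^{j+j^{3/4}}s^{j^{3/4}}.
\]
Sum $s^{Z_k}-\E_{k-1}s^{Z_k}$ over the first $N_j/2$ regular times, or over all of them if there are fewer. This martingale sum has second moment at most $N_j/2$. It is below $-N_j\pi_j/4$ with probability at most $8/(N_j\pi_j^2)$, which is summable in $j$. Therefore $W_j(s)\ge\pi_j/4$ for all large $j$, almost surely on $\Omega_\infty$. Together with Eq.~(\ref{upper}), this gives $W_j(s)^{1/j}\to f(s)$. The convergence holds simultaneously for rational $s$, and then for all $s$ by monotonicity and the continuity of $f$.

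Finally, enumerate the finitely supported laws with rational weights. Let $\widehat p_n$ be the first one whose generating function comes within $1/n$ of the smallest possible $L^1(0,1)$ distance to $\min(\widehat f_n,1)$. On $\Omega_\infty$ these generating functions tend to $f$ in $L^1$, hence pointwise on $(0,1)$ by monotonicity. The continuity theorem and Scheff\'e's lemma give $\widehat p_n\to p$ in total variation.

\head{Part (ii).} Let ${\cal F}_n$ be generated by the whole sequence $\xi$ and by $Z_0,\ldots,Z_n$. The two laws agree on ${\cal F}_0$. They are equivalent on each ${\cal F}_n$, because the supports of $p$ and $\widetilde p$ coincide. In Lemma 3(a) we have $h_n=h(Z_{n-1})$, with $h$ as in Proposition 2.

On $\Omega_m$ we have $Z_n\to\infty$. By Corollary 1, the function $g$ of Proposition 2 satisfies $\sum_ng(Z_n)<\infty$ on $\Omega_m$, almost surely under both laws. The series $(\kappa-\widetilde\kappa)^2\sum_n(1+Z_n)^{-1}$ converges on $\Omega_2$ by definition, and all its terms vanish if $m=3$. Thus $\sum_nh_n<\infty$ on $\Omega_m$, almost surely under both laws, and Lemma 3(a) applies.

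Corollary 2 follows by passing to a subsequence along which the estimator converges almost surely on $\Omega_m$ under both laws.

\head{Part (iii).} Let $\E_k$ now denote expectation given $\{Z_j,\xi_j\}_{j\le k}$. For $Z_{k-1}=z\ge1$,
\[
\E_{k-1}U_k=|\gamma_k|^2\big(\E e^{{\rm i}(X-1)/\sqrt z}\big)^z=|\gamma_k|^2e^{-b^2/2}\Big(1-\frac{{\rm i}\kappa}{6\sqrt z}+O(z^{-1})\Big).
\]
Since $|U_k|=|\gamma_k|$, the conditional variance of each term in a numerator of Eq.~(\ref{bhat}) is at most the corresponding term in the denominator. We apply the strong law for martingales and Toeplitz's lemma. Almost surely on $\{Z_n\to\infty\}$, they give
\begin{align*}
R_n\to e^{-b^2/2}\quad&\mbox{if }\ \textstyle\sum_k|\gamma_k|^2=\infty,\\
R_n\widehat\kappa_n\to e^{-b^2/2}\kappa\quad&\mbox{if }\ \textstyle\sum_k|\gamma_k|^2/Z_{k-1}=\infty.
\end{align*}
The second divergence implies the first. It therefore remains to show that
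\begin{equation}\label{loss}
\sum_k\frac{1-|\gamma_k|^2}{Z_{k-1}}<\infty\qquad\mbox{almost surely on }\{Z_n\to\infty\}.
\end{equation}

Let $V(y):=(1+y)^{-1/2}$. For $z\ge1$ and $y\ge0$,
\[
V(y)\le V(z)+V'(z)(y-z)+Cz^{-5/2}(y-z)^2+\chi(y<z/2).
\]
As $P(S_z<z/2)\le e^{-cz}$, we get $\E V(S_z)\le V(z)+C(1+z)^{-3/2}$. The event $\{S_z\le2z\}$ has probability at least $1/2$, and on it $V(S_z)-V(S_z+x)\ge c(1+z)^{-3/2}\min(x,z)$ for all $x\ge0$. Hence
\[
\E_{k-1}V(Z_k)\le V(Z_{k-1})+\frac{C-c\,\E_{k-1}\min(\xi_k,Z_{k-1})}{(1+Z_{k-1})^{3/2}},
\]
which also holds when $Z_{k-1}=0$. Corollary 1 with $g(z)=(1+z)^{-3/2}$ and Lemma 3(b) give
\[
\sum_k(1+Z_{k-1})^{-3/2}\,\E_{k-1}\min(\xi_k,Z_{k-1})<\infty
\]
almost surely on $\{Z_n\to\infty\}$. Eq.~(\ref{loss}) follows, because
\[
1-|\gamma_k|^2\le2|1-\gamma_k|\le4Z_{k-1}^{-1/2}\,\E_{k-1}\min(\xi_k,Z_{k-1}).
\]
If the immigration is observed, condition on it. The $\xi_k$ are then known constants, and $|\gamma_k|=1$.\done

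\head{Verification of Example 1.} Here the constants may also depend on $\{\alpha_n\}$. For large $n$ we have $\alpha_j\ge c\alpha_n$ when $n/2\le j\le n$, so
\[
\E q_k^{Z_n}\le\exp\Big(-\sum_{j=1}^n\alpha_j(1-q_{k+n-j})\Big)\le\Big(1+\frac n{2k}\Big)^{-c\alpha_n}.
\]
The case $k=1$ is summable in $n$, so $Z_n\to\infty$ almost surely. Since $q_k-q_{k-1}\le\mu(1-q_{k-1})^2\le Ck^{-2}$, for large $n$
\[
\E\frac1{1+Z_n}=\int_0^1\E s^{Z_n}\,ds\le C\sum_{k\ge1}\frac{\E q_k^{Z_n}}{k^2}\le C\int_0^\infty\Big(1+\frac{nv}2\Big)^{-c\alpha_n}dv\le\frac C{n\alpha_n}.
\]
This settles the convergent case. As $1-|\gamma_k|^2\le\alpha_k/Z_{k-1}$, it also shows that $|\gamma_k|\to1$ in probability, so $\sum_k|\gamma_k|^2=\infty$ almost surely.

In the divergent case put $A_n:=1+\E Z_n\asymp n\alpha_n$ and $D_N:=\sum_{n\le N}A_n^{-1}\to\infty$. By the Cauchy--Schwarz inequality,
\[
\E\Big(\sum_{n\le N}\frac1{1+Z_n}\Big)^{-1}\le D_N^{-2}\,\E\sum_{n\le N}\frac{1+Z_n}{A_n^2}=D_N^{-1}\to0.
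\]
Hence $P(\Omega_3)=1$.

\head{Verification of Example 2.} Let $\widetilde p$ be Poisson with mean one, and put $p_k:=\widetilde p_k+\eta k^{-a-1}$ for $k\ge4$. Choose $p_0,\ldots,p_3$ so that the total mass and the first three moments are those of $\widetilde p$. This Vandermonde system has a positive solution for small $\eta>0$.

Note that $2/a>1/2$. Under $\widetilde p$, $P(S_z-z>z^{2/a})=O(z^{-2})$. Under $p$ this probability is at least $c/z$ for large $z$. Indeed, it suffices that exactly one summand exceed $1+2z^{2/a}$ and that the other summands total at least $z-1-z^{2/a}$. Now apply the conditional Borel--Cantelli lemma, using $P(\Omega_3)=1$ and Corollary 1. Almost surely, the event $\{Z_k-\xi_k-Z_{k-1}>Z_{k-1}^{2/a}\}$ occurs infinitely often under $p$ and finitely often under $\widetilde p$.

\section{Conclusion}

Under Eq.~(\ref{crit}), immigration that is independent of reproduction cannot make a critical population escape slowly. If the population survives and does not escape, its downcrossings identify the offspring law, although the immigration is unknown. If it escapes, then among laws with a given support and finite fourth moments at most three moments can be recovered, and the series $\sum_n(1+Z_n)^{-1}$ decides whether the third is one of them.

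Our results concern consistency. The estimator in Eq.~(\ref{fhat}) is designed for the proof, and we claim no rate or efficiency for it or for those in Eq.~(\ref{bhat}). On $\Omega_2$ with unobserved immigration of known law, we have given only a sufficient condition for estimating the variance. A necessary and sufficient condition is not obtained here.

\vspace{0.3cm}\noindent{\bf REFERENCES}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anttila, R. and Myllyoja, M. (2026). Dvoretzky covering problem for general measures. arXiv:2601.11470.
\item Barczy, M. and Bezd\'any, D. (2026). Functional limit theorems for Galton--Watson processes with inhomogeneous immigration. arXiv:2609.18503.
\item Braunsteins, P., Hautphenne, S., and Kerlidis, J. (2025). Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389.
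\item Foucart, C. and Uribe Bravo, G. (2014). Local extinction in continuous-state branching processes with immigration. {\it Bernoulli, 20}: 1819--1844.
\item Hyrien, O. and Yanev, N.M. (2010). Modelling cell kinetics using branching processes with nonhomogeneous Poisson immigration. {\it Proceedings of the Bulgarian Academy of Sciences, 63}: 1405--1414.
\item Kabanov, Yu.M., Liptser, R.Sh., and Shiryaev, A.N. (1977). On the question of absolute continuity and singularity of probability measures. {\it Mathematics of the USSR-Sbornik, 33}: 203--221.
\item Kahane, J.-P. (1985). {\it Some Random Series of Functions (2nd Edition).} Cambridge: Cambridge University Press.
\item Lockhart, R. (1982). On the non-existence of consistent estimates in Galton--Watson processes. {\it Journal of Applied Probability, 19}: 842--846.
\item Lu, Y. (2026). Drift inference for unit-root Galton--Watson processes with immigration. arXiv:2609.17999.
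\item Rahimov, I. (1995). {\it Random Sums and Branching Stochastic Processes.} New York: Springer.
\item Rahimov, I. and Yanev, G.P. (2012). Variance estimators in critical branching processes with non-homogeneous immigration. arXiv:1205.0834.
\item Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In J.S. Rustagi (Ed.), {\it Optimizing Methods in Statistics.} New York: Academic Press, pp. 233--257.
\item Shepp, L.A. (1972). Covering the line with random intervals. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, 23}: 163--170.
\item Shiryaev, A.N. (1996). {\it Probability (2nd Edition).} New York: Springer.
\item Wei, C.Z. and Winnicki, J. (1989). Some asymptotic results for the branching process with immigration. {\it Stochastic Processes and their Applications, 31}: 261--282.
\item Wei, C.Z. and Winnicki, J. (1990). Estimation of the means in the branching process with immigration. {\it Annals of Statistics, 18}: 1757--1773.
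\item Winnicki, J. (1991). Estimation of the variances in the branching process with immigration. {\it Probability Theory and Related Fields, 88}: 77--106.
\item Yakovlev, A. and Yanev, N.M. (2006). Branching stochastic processes with immigration in analysis of renewing cell populations. {\it Mathematical Biosciences, 203}: 37--63.
\end{list}

\end{document}
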